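# The exact rate limit of a discrete time observer for the rotation kinematics on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanbhag and Banavar discretised the Mahony attitude and gyro bias observer with a feedback integrator, and asserted local exponential stability for a small enough sampling period $h$. We determine how small $h$ must be, for noise-free measurements and an angular velocity that is bounded and constant between samples. For all positive gains we give a necessary and sufficient condition for uniform local exponential stability, and show that coning is a worst case motion. For fixed gains and $h\to0$, the critical angular rate is asymptotic to $(36\sqrt3\,k_P)^{1/3}h^{-2/3}$, where $k_P$ is the proportional gain. Steady rotations, in contrast, are tracked almost up to the Nyquist rate $\pi/h$. At any fixed factor above the critical rate, and for small $h$, a suitable motion drives an arbitrarily small initial error to nearly a half turn and keeps it there.

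## 1. Introduction

The orientation of a satellite or a quadrotor is an element of the rotation group $SO(3)$. It is usually estimated by integrating a gyro and correcting the result with an attitude sensor, while an integral term learns the gyro bias. Such observers are mostly designed in continuous time and run on sampled data. An implementer therefore needs to know how fast the body may turn for a given sampling period.

The continuous time theory is well developed. The filter of Mahony, Hamel and Pflimlin [12] is locally exponentially stable with no smallness condition on the bounded angular velocity. Observers in an ambient Euclidean space achieve global convergence [5, 7, 14].

Discrete time versions are given in [2] and, with bias estimation, in [10]. Local exponential stability of a discrete attitude observer is proved in [11], for a different sensor model. The classical analysis of the steady state filter with a bias state [9, 13] treats a single axis, where the motion does not enter the error equations.

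Shanbhag and Banavar [16] combined the Mahony filter with the feedback integrators of [6]. They obtained a predictor-corrector observer, which they recommend for sparse measurements. Their theorem asserts local exponential stability for a bounded angular velocity and a sufficiently small $h$, but does not quantify $h$. Tests with a constant angular velocity suggest that it should suffice to keep the rotation per sample somewhat below a half turn.

This article shows that no such improvement is possible, and finds the best one that is. The measurements are noise-free, and the angular velocity is constant between samples and bounded by $W$.

* Theorem 1 gives the exact range of $W$ for uniform local exponential stability, for every sampling period and all positive gains.
* Corollary 2 shows that, for fixed gains and large $W$, the sampling period must be below $(36\sqrt3\,k_P)^{1/2}W^{-3/2}(1+o(1))$ if the observer is to be stable at that period and all smaller ones.
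* Theorem 3 shows that, for small $h$ and at any fixed factor above the limit, the nonlinear observer can lose the attitude almost completely. Matrix gains do not prevent this, if the proportional gain has norm at most $k_P$ and the integral gain is symmetric positive definite.

To our knowledge, no necessary and sufficient rate bound under time-varying rotation has been published for a sampled Mahony observer with bias estimation.

Theorem 1 decides the stability of all products from an infinite family of $6\times6$ matrices. In general, quadratic Lyapunov functions give only a sufficient condition for such problems [1, 3]. Here they are exact, because rotational symmetry turns the failure of the Lyapunov inequality into an actual motion.

Coning is well known as a source of gyro integration error [4]. The present effect is different, since the predictor integrates our motions exactly. It is closer to the instability of slow adaptation under a mismatched regressor [15].

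## 2. Preliminaries

We write $x_\times x'=x\times x'$, let $\operatorname{vex}$ be the inverse of $x\mapsto x_\times$, and put $\psi(Z)=\operatorname{vex}\frac12(Z-Z^T)$. Thus $\operatorname{tr}(Zx_\times)=-2x\cdot\psi(Z)$. The norm $\|\cdot\|$ is the Frobenius norm.

### 2.1. The observer

The system is $\dot R=R\Omega_\times$ on $SO(3)$. The measurements are $R_k=R(kh)$ and $\Omega^y_k=\Omega(kh)+b$, where $b$ is constant. For gains $k_P,k_I,k_e>0$, the observer of [16] has state $(\hat R_k,\hat b_k)\in\mathbb R^{3\times3}\times\mathbb R^3$ and reads

$$
\begin{aligned}
\bar R&=\hat R_k\exp\big(h(\Omega_k^y-\hat b_k)_\times\big),\qquad \omega=\psi(\bar R^TR_{k+1}),\\
\hat R_{k+1}&=\bar R\big(I+h(k_P\omega)_\times-hk_e(\bar R^T\bar R-I)\big),\\
\hat b_{k+1}&=\hat b_k-hk_I\omega .
\end{aligned}\tag{1}
$$

The gain called $k_b$ in [16] is $-k_I$, in agreement with the continuous time filter. We set

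$$\alpha=k_Ph,\qquad\beta=k_Ih^2,\qquad\kappa=k_eh,\qquad\rho=1-\alpha .$$

A *held motion of rate at most $W$* has $\Omega(t)=\Omega_k$ on $[kh,(k+1)h)$, with $|\Omega_k|\le W$. The predictor is exact for these motions, so zero error is a solution. A held motion is a *coning motion* if $\Omega_k=G^k\Omega_0$ for some $G\in SO(3)$. In that case $R_k=R_0(\exp(h\Omega_{0\times})G)^kG^{-k}$ is a product of two steady rotations. The case $G=I$ is a steady rotation.

**Definition.** Let $e_k=\|\hat R_k-R_k\|+|\hat b_k-b|$. The observer is *stable at rate $W>0$* if there are $C,r>0$ and $q\in(0,1)$ such that $e_k\le Cq^ke_0$ whenever $e_0\le r$, for every held motion of rate at most $W$.

Appendix B shows that the unstable motions constructed below can also be made smooth.

### 2.2. Error dynamics

Put $Z=R_k^T\hat R_k$, $y=h(b-\hat b_k)$ and $\vartheta=h\Omega_k$, and mark the next value by $+$. For a held motion, (1) becomes

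$$
\begin{aligned}
\bar Z&=\exp(-\vartheta_\times)\,Z\exp((\vartheta+y)_\times),\qquad u=\psi(\bar Z),\\
Z^+&=\bar Z\big(I-\alpha u_\times-\kappa(\bar Z^T\bar Z-I)\big),\qquad y^+=y-\beta u .
\end{aligned}\tag{2}
$$

Write $Z=I+a_\times+S$ with $S$ symmetric. Let $E=\exp\vartheta_\times$ and $J=J(\vartheta)=\int_0^1\exp(-s\vartheta_\times)\,ds$. Since $\exp((\vartheta+y)_\times)=E(I+(Jy)_\times)+O(|y|^2)$, the linearisation of (2) at $(I,0)$ is

$$u=E^Ta+Jy,\qquad a^+=\rho u,\qquad y^+=y-\beta u,\tag{3}$$

together with $S^+=(1-2\kappa)E^TSE$.

By Appendix A, the observer is stable at rate $W$ if and only if $\kappa<1$ and (3) is exponentially stable uniformly over all sequences with $|\vartheta_k|\le hW$. The set of such $W$ is open.

At rest, (3) is the classical $\alpha$–$\beta$ tracker, with characteristic polynomial $\lambda^2-(1+\rho-\beta)\lambda+\rho$. Stability at any rate therefore requires

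$$\kappa<1,\qquad 2\alpha+\beta<4.\tag{4}$$

These conditions are also sufficient at rest, and they imply $|\rho|<1$.

## 3. Exact rate limit of the discretised observer

For an angle $\theta\in[0,\pi)$ define

$$t=\tan\frac\theta2,\qquad g=\frac{\tan(\theta/2)}{\theta/2},\qquad D(\theta,\mu)=g^2+2g\mu-t^2\mu^2 .$$

The function $g$ increases from $g(0)=1$ to $\infty$, and $D(0,\mu)=1+2\mu$. Assume (4), and define $\theta_s\in(0,\pi)$ by $\beta g(\theta_s)=4-2\alpha$. For $0<\theta\le\theta_s$ put

$$P=\frac{\alpha(4-2\alpha-\beta g)}{4(g-1)}\ge0,\qquad Q=\frac{\alpha(4-2\alpha-\beta)}{4(g-1)}>0,$$

$$H(\theta)=\max_\mu\Big\{2P\sqrt{D(0,\mu)}+2Q\sqrt{D(\theta,\mu)}-\tfrac12\beta(1+\rho)\mu\Big\}-1-\rho^2 .\tag{5}$$

The maximum is over the compact interval on which both radicands are nonnegative. This interval has $0$ in its interior and varies continuously with $\theta$, so $H$ is continuous.

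**Theorem 1.** *If (4) fails, the observer (1) is stable at no rate. If (4) holds, then $H$ has exactly one zero $\theta_*\in(0,\theta_s]$, and:*

1. *The observer is stable at rate $W$ if and only if $hW<\theta_*$.*
2. *If $hW>\theta_*$, zero error is Lyapunov unstable along a coning motion of rate less than $W$.*
3. *For a constant $\Omega$ with $h|\Omega|<\pi$, the linearisation is exponentially stable if and only if $h|\Omega|<\theta_s$. Moreover, $\theta_*<\theta_s$ unless $\alpha=1$, in which case $\theta_*=\theta_s$.*

Two points help in reading the theorem.

* The function maximised in (5) is concave in one variable, so $\theta_*$ is easy to compute. Take the gains $k_P=1$, $k_I=0.3$ of [16]. At $h=0.5$ s the critical rate is about $5.6$ rad/s, against $6.2$ rad/s for steady rotation. At $h=0.01$ s these rates are about $85$ and $314$ rad/s.
* The feedback integrator gain has no effect on the limit, as long as $\kappa<1$.

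*Proof.* The first assertion was shown in Section 2.2. Assume (4).

**Step 1: Splitting along the axis.** Let $\vartheta=\theta n$ with $|n|=1$ and $0\le\theta<\pi$. Split each vector into $x_\parallel=x\cdot n$ and $x_\perp\in n^\perp$. Identify $n^\perp$ with $\mathbb C$ so that $n\times$ is multiplication by $i$. On the axis, $E^T$ and $J$ are the identity. On $n^\perp$ they are multiplication by $e^{-i\theta}$ and $e^{-i\theta/2}g\cos\frac\theta2$.

With $m=\frac12(u+a)$ and $d=u-a$, the first equation of (3) is therefore equivalent to

$$d_\parallel=y_\parallel,\qquad d_\perp=gy_\perp-2it\,m_\perp .\tag{6}$$

In particular,

$$m\cdot y=m_\parallel y_\parallel+m_\perp\cdot y_\perp,\qquad m\cdot d=m_\parallel y_\parallel+g\,m_\perp\cdot y_\perp .\tag{7}$$

For constant $\vartheta$, the axial part of (3) is the system at rest, which is stable. The transverse eigenvalues are $e^{-i\theta/2}\lambda$, where

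$$\lambda^2-T\lambda+\rho=0,\qquad T=(1+\rho-\beta g)\cos\tfrac\theta2+i(1-\rho)\sin\tfrac\theta2 .$$

A root has modulus one exactly when $T$ lies on the ellipse with real and imaginary semiaxes $1+\rho$ and $1-\rho$. By continuity from $T=0$ and $T=\infty$, both roots are stable inside this ellipse, and one is unstable outside it. Our $T$ is inside for $\theta<\theta_s$, on the ellipse for $\theta=\theta_s$, and outside for $\theta_s<\theta<\pi$. This proves the first statement of item 3.

**Step 2: A family of Lyapunov functions.** For real parameters $\mu,A,\ell$ define

$$
\begin{aligned}
V&=(1+\ell)|a|^2+(A+\ell-\mu)\,a\cdot y+\frac{(1+\rho)(A+\ell)+\alpha\mu}{2\beta}|y|^2,\\
\Psi&=|u|^2+|a|^2+\mu\,d\cdot y+2(A+\ell)\,m\cdot y-2\ell\,m\cdot d,\\
c&=1+\rho^2+\tfrac12\beta(1+\rho)\mu+\tfrac12\alpha\beta(A+\ell)-\ell(1-\rho^2).
\end{aligned}
$$

Insert $a^+=\rho u$ and $y^+=y-\beta u$, and compare the coefficients of $|a|^2$, $a\cdot y$, $u\cdot y$ and $|u|^2$. This gives

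$$V-V^+=\Psi-c|u|^2 .\tag{8}$$

Let $B=B(\theta)=\ell(g-1)-A$. By (7), the last two terms of $\Psi$ equal $2Am_\parallel y_\parallel-2B\,m_\perp\cdot y_\perp$. Now use $|u|^2+|a|^2=2|m|^2+\frac12|d|^2$ and (6), and complete the squares:

$$
\begin{aligned}
\Psi={}&2\Big(m_\parallel+\frac A2y_\parallel\Big)^2+\frac{D(0,\mu)-A^2}{2}\,y_\parallel^2\\
&+2(1+t^2)\Big|m_\perp-\frac{B-it(g+\mu)}{2(1+t^2)}\,y_\perp\Big|^2+\frac{D(\theta,\mu)-B^2}{2(1+t^2)}\,|y_\perp|^2 .
\end{aligned}\tag{9}
$$

The definitions of $P$ and $Q$ give

$$Q-P=\tfrac14\alpha\beta,\qquad gQ-P=\tfrac12(1-\rho^2).\tag{10}$$

Hence, for every $\theta\in(0,\theta_s]$,

$$-c=2PA+2QB(\theta)-\tfrac12\beta(1+\rho)\mu-1-\rho^2 .\tag{11}$$

**Step 3: Convexity in the angle.** We claim that if $c\le0$, $A\ge0$ and $\mu\ge-\frac12$, then

$$F(\theta)=B(\theta)^2-D(\theta,\mu)$$

is a strictly convex function of $g$.

First we show $\ell>1$. The constant $c$ increases with $A$ and $\mu$, and by (4) it decreases with $\ell$. So $\ell\le1$ would give $c\ge2\rho^2+\frac14\beta(1-3\rho)$. This bound is affine in $\beta$. It equals $2\rho^2\ge0$ at $\beta=0$ and $\frac12(1-\rho)^2>0$ at $\beta=4-2\alpha$. It is therefore positive under (4), which contradicts $c\le0$.

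Next, $t^2$ is convex in $g$. Indeed, with $x=t^2$,

$$\frac1g=f(x):=\int_0^1\frac{ds}{1+s^2x}.$$

The Cauchy–Schwarz inequality gives $2f'^2\le ff''$. So $g$ is increasing and concave in $x$, and its inverse is convex.

The claim follows, because $F$ is the sum of $(\ell^2-1)g^2$, $\mu^2t^2$ and an affine function of $g$.

**Step 4: The zero of $H$.** Suppose $H(\theta_2)\ge0$. Let $\mu$ be a maximiser in (5), put $A=\sqrt{D(0,\mu)}$, and choose $\ell$ so that $B(\theta_2)=\sqrt{D(\theta_2,\mu)}$. Then $c=-H(\theta_2)\le0$ and $F(0)=F(\theta_2)=0$.

By Step 3, $F(\theta_1)<0$ for $0<\theta_1<\theta_2$. Thus $\mu$ is admissible at $\theta_1$, and $\sqrt{D(\theta_1,\mu)}>B(\theta_1)$. Equation (11) yields $H(\theta_1)>-c\ge0$. We have shown

$$H(\theta_2)\ge0\quad\Longrightarrow\quad H>0\ \text{ on }(0,\theta_2).\tag{12}$$

Taking $\mu=0$ shows that $H\to\infty$ as $\theta\to0$.

At $\theta_s$ we have $P=0$, $2Q=(1-\rho^2)/g$ and $\beta=2(1+\rho)/g$. Put $x=\sqrt{1+2\mu/g}$. Then $\sqrt{D(\theta_s,\mu)}\le gx$, with equality only if $\mu=0$. The expression in braces in (5) is therefore at most

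$$(1-\rho^2)x-\tfrac12(1+\rho)^2(x^2-1)=1+\rho^2-\tfrac12\big((1+\rho)x-(1-\rho)\big)^2 .$$

So $H(\theta_s)\le0$, with equality exactly when $\rho=0$.

Together with (12), this shows that $H$ has a unique zero $\theta_*$, is positive before it, and is negative after it. It also completes item 3.

**Step 5: Stability below the limit.** Let $\Theta=hW<\theta_*$, so that $H(\Theta)>0$. Choose $\mu$ near a maximiser, with both radicands positive. Choose $A$ and $B(\Theta)$ positive and slightly below the corresponding square roots; this determines $\ell$. By (11) we can arrange

$$c<0,\qquad F(0)<0,\qquad F(\Theta)<0.$$

Step 3 gives $F<0$ on $[0,\Theta]$. By (9) and (6), $\Psi$ is then positive definite in $(a,y)$ for every $|\vartheta|\le\Theta$. Compactness and (8) give

$$V-V^+\ge c_0(|a|^2+|y|^2)$$

for some $c_0>0$ and all these $\vartheta$.

Summing this inequality along the system at rest, whose solutions tend to zero, shows that $V$ is positive definite. So $V$ is a common strict Lyapunov function for (3), and the observer is stable at rate $W$.

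**Step 6: A self-similar error above the limit.** Let $\theta_*<\theta<\theta_s$ and fix an axis. We find $\lambda>1$ and $(a,y)\neq0$ such that

$$|a^+|^2=\lambda^2|a|^2,\qquad a^+\cdot y^+=\lambda^2a\cdot y,\qquad|y^+|^2=\lambda^2|y|^2 .\tag{13}$$

Set $\xi=\frac\beta2-\frac{\lambda^2-1}{2\beta}|y|^2$ and $\xi'=\rho(\xi-\beta)/\lambda^2$. By (3), it suffices to have $|u|^2=1$, $|a|^2=\rho^2/\lambda^2$, $u\cdot y=\xi$ and $a\cdot y=\xi'$. These four equations are equivalent to

$$m\cdot d=\tfrac12(1-\rho^2/\lambda^2),\qquad m\cdot y=\tfrac12(\xi+\xi'),\qquad d\cdot y=\xi-\xi',\tag{14}$$

$$\Phi:=|u|^2+|a|^2-1-\rho^2/\lambda^2=0 .$$

Take $y_\parallel>0$, and take $y_\perp$ real and positive. Then

$$d\cdot y=y_\parallel^2+gy_\perp^2+2ty_\perp\operatorname{Im}m_\perp .$$

Since $g>1$ and $t>0$, this formula and (7) show that (14) determines $m$ as a continuous function of $(\lambda,y)$. Equation (6) then determines $d$, and hence $a$ and $u$. Thus $\Phi=\Phi(\lambda,y)$ is continuous, and we need a zero of it with $\lambda>1$.

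Let $\mu$ maximise (5). Since $P,Q>0$, the inward derivative at each end of the interval is $+\infty$, so $\mu$ is interior. With $A=\sqrt{D(0,\mu)}$ and $B=\sqrt{D(\theta,\mu)}$, stationarity reads

$$\frac{2P}A+\frac{2Q(g-t^2\mu)}B=\tfrac12\beta(1+\rho).\tag{15}$$

Choose $\ell$ to give this value of $B$. Define $y^0$ by

$$y^0_\parallel=\sqrt{2P/A},\qquad y_\perp^0=\sqrt{2(1+t^2)Q/B},$$

and choose $m$ so that both squares in (9) vanish. Then

$$\Psi=0,\qquad m_\parallel y^0_\parallel=-P,\qquad m_\perp\cdot y^0_\perp=Q,$$

and $d\cdot y^0$ equals the left side of (15). By (10) and (15), this $m$ solves (14) at $(\lambda,y)=(1,y^0)$. The equation $\Psi=0$ now says that

$$\Phi(1,y^0)=H(\theta)<0 .$$

On the other hand, $|u|^2+|a|^2\ge\frac12y_\parallel^2$. So $\Phi(1,y^1)>0$ for some $y^1$ with a large axial component. Both strict inequalities persist for some $\lambda>1$. The intermediate value theorem on the segment from $y^0$ to $y^1$ gives (13).

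**Step 7: The coning motion.** Let $hW>\theta_*$. If $\alpha=1$, then $\theta_*=\theta_s$, and Step 1 provides a steady rotation of rate less than $W$ with an unstable eigenvalue.

Otherwise apply Step 6 with $\theta_*<\theta<\min(hW,\theta_s)$. By (13), the pairs $(a^+,y^+)$ and $(\lambda a,\lambda y)$ have the same Gram matrix. Hence

$$(a^+,y^+)=\lambda(Ga,Gy)$$

for an orthogonal matrix $G$. Two vectors span at most a plane, so we may take $G\in SO(3)$.

Use the coning motion $\vartheta_k=G^k\vartheta$. The recursion (2) commutes with $(\vartheta,Z,y)\mapsto(G\vartheta,GZG^T,Gy)$. In the variables $(G^{-k}Z_kG^k,G^{-k}y_k)$ it is therefore smooth and autonomous, and its derivative at $(I,0)$ has the eigenvalue $\lambda>1$.

A fixed point of a smooth map with an eigenvalue outside the unit circle is Lyapunov unstable. This proves item 2 in both cases. Finally, the set of stable rates is open, so $hW=\theta_*$ is not stable either. This completes item 1. $\square$

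**Corollary 2.** *Fix the gains. As $h\to0$,*

$$\frac{\theta_*}h\sim(36\sqrt3\,k_P)^{1/3}h^{-2/3},\qquad\frac{\theta_s}h\sim\frac\pi h .$$

*Let $h_*(W)$ be the supremum of those $h_1$ for which (1) is stable at rate $W$ for every $h<h_1$. Then*

$$h_*(W)\sim(36\sqrt3\,k_P)^{1/2}\,W^{-3/2}\qquad(W\to\infty).$$

*Proof.* Condition (4) holds for small $h$. Also $g(\theta_s)\to\infty$, so $\theta_s\to\pi$.

Fix $\Lambda>0$ and let $\theta=(\Lambda\alpha)^{1/3}$. Then $t\sim\theta/2$ and $g-1\sim\theta^2/12$. Hence $P/t$ and $Q/t$ tend to $24/\Lambda$, while $\beta/t^2\to0$.

Substitute $\mu=s/t^2$ in (5). The range of $s$ tends to $[0,2]$, and

$$H(\theta)\longrightarrow\frac{48}\Lambda\max_{0\le s\le2}\Big(\sqrt{2s}+\sqrt{2s-s^2}\Big)-2=\frac{72\sqrt3}\Lambda-2 .$$

The maximum is attained at $s=3/2$. The limit changes sign at $\Lambda=36\sqrt3$, so $\theta_*^3/\alpha\to36\sqrt3$. The statement about $h_*$ follows from item 1 of Theorem 1. $\square$

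## 4. Loss of the estimate above the limit

An unstable linearisation could still be harmless, since the error might settle at a value that vanishes with $h$. We now show that the worst error is instead close to $2\sqrt2$, the diameter of $SO(3)$. We also allow matrix gains.

**Theorem 3.** *In (1), replace $k_P\omega$ and $k_I\omega$ by $K_P\omega$ and $K_I\omega$. Here $K_P$ is a fixed matrix of operator norm at most $k_P$, and $K_I$ is a fixed symmetric positive definite matrix. Fix $k_e>0$, $\Lambda>36\sqrt3$ and $\eta>0$.*

*There is $h_0>0$ with the following property. If $h<h_0$ and $h^2W^3\ge\Lambda k_P$, then for every $r>0$ there are a held motion of rate at most $W$ and an initial estimate, with $\hat R_0\in SO(3)$ and $e_0<r$, such that for all large $k$*

$$\|\hat R_k-R_k\|\ge2\sqrt2-\eta,\qquad|\hat b_k-b|\ge\eta^{-1}h^{-2/3}.$$

*Proof.* The motion will preserve the shape of the error while increasing its size.

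**Step 1: Scaling.** Choose $\Lambda_0\in(36\sqrt3,\Lambda)$ and put $\varepsilon=(\Lambda_0k_Ph)^{1/3}$. Then $h$ and $\kappa$ are fixed positive multiples of $\varepsilon^3$. The increment $\vartheta=\varepsilon w$ is admissible whenever $|w|\le(\Lambda/\Lambda_0)^{1/3}$, and this bound exceeds $1$.

Write $y=\varepsilon v$, $\nu=|v|$ and $n=v/\nu$. Let $Y=Z^TZ-I$, and let $U\in SO(3)$ be the polar factor of $Z$. Let $\gamma$ be the Gibbs vector of $U$, that is, its axis times the tangent of half its angle. Define

$$z=\frac{2\gamma}\nu,\qquad p=z\cdot n,\qquad\sigma=\frac{|z|^2-3}2,\qquad\zeta=p+\sigma,\qquad N=1+\frac{\nu^2|z|^2}4 .$$

Rodrigues' formula gives

$$\psi(U)=\frac{\nu z}N,\qquad\|U-I\|^2=2(3-\operatorname{tr}U)=\frac{8|\gamma|^2}{1+|\gamma|^2}.\tag{16}$$

Let $c_1$ be half the smallest eigenvalue of $K_I^{-1}$, and let $c_2$ be twice the largest. Fix a large $M$ and put $\bar\nu=4M\sqrt{c_2/c_1}$. We work in the region

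$$0<\nu\le\bar\nu,\qquad\det Z>0,\qquad\|Y\|\le\varepsilon^2\nu^2,\qquad|\sigma|\le2\delta,\qquad|\zeta|\le\delta,\tag{17}$$

where $\delta\le1/10$. In this region $z$ is bounded, $|z\times n|\ge1$, and $\|Z-U\|\le\varepsilon^2\nu^2$.

The constants are chosen in the order $M,\delta,\varepsilon$. Constants in $O(\cdot)$ may depend on $M$, $\Lambda_0$ and the gains, but not on $\delta$, $\varepsilon$ or the state in (17).

**Step 2: Choice of the motion.** The predictor is the value at $\tau=\varepsilon$ of

$$Z(\tau)=\exp(-\tau w_\times)\,Z\exp(\tau(w+v)_\times).$$

The same formula transports $U$, and it preserves $\|Y\|$. From $U'=-w_\times U+U(w+v)_\times$ we obtain

$$\gamma'=-(w+\tfrac12v)\times\gamma+\tfrac12\big(v+(\gamma\cdot v)\gamma\big).$$

Therefore

$$z'=-(w+\tfrac12v)\times z+n+\tfrac14\nu^2pz,\qquad\sigma'=Np,\qquad p'=1+\tfrac14\nu^2p^2-w\cdot(z\times n).\tag{18}$$

At each sample, with a sign $s=\pm1$ specified in Step 5, choose and hold

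$$w=\frac n{\sqrt3}-\frac{sz}3+\Big(1+\tfrac14\nu^2p^2+Np+\zeta\Big)\frac{z\times n}{|z\times n|^2}.\tag{19}$$

At $\tau=0$ this gives $\zeta'=-\zeta$ and $\sigma'=N(\zeta-\sigma)$.

Call $\sigma=\zeta=0$ the *reference shape*. There $z\perp n$ and $|z|^2=3$, and the three terms of (19) are orthogonal, each of squared length $1/3$. Hence $|w|=1+O(\delta)$ in (17). The motion is admissible if $\delta$ is small.

**Step 3: The shape is preserved.** We have $u=\psi(\bar Z)=O(\nu)$, so $x:=hK_Pu=O(\varepsilon^3\nu)$. The corrector changes $\bar Z$, and hence its polar factor, by $O(\varepsilon^3\nu)$. It changes $v$ by $O(\varepsilon^5\nu)$. It therefore changes $z$ and $n$ by $O(\varepsilon^3)$. Combining this with Step 2,

$$\zeta^+=(1-\varepsilon)\zeta+O(\varepsilon^2),\qquad\sigma^+=(1-\varepsilon N)\sigma+\varepsilon N\zeta+O(\varepsilon^2).$$

For small $\varepsilon$, these imply $|\zeta^+|\le\delta$ and $|\sigma^+|\le2\delta$.

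With $\bar Y=\bar Z^T\bar Z-I$, expansion of the corrector gives

$$Y^+=(1-2\kappa)\bar Y+[x_\times,\bar Y]+O(\varepsilon^6\nu^2).$$

The commutator is orthogonal to $\bar Y$ in the Frobenius inner product. Hence

$$\|Y^+\|\le\big(1-2\kappa+O(\varepsilon^4)\big)\varepsilon^2\nu^2\le\varepsilon^2(\nu^+)^2 .$$

The last inequality holds because $\kappa$ is a positive multiple of $\varepsilon^3$, while $\nu^+=\nu(1+O(\varepsilon^5))$. Also $\det Z^+>0$ and $\nu^+>0$.

Thus every state in (17) with $\nu\le\bar\nu/2$ is mapped into (17), for either sign $s$.

**Step 4: Energy balance.** Consider the Lyapunov function of [12] with an added cross term,

$$L=\tfrac12(3-\operatorname{tr}Z)+\tfrac12\,y\cdot\psi(Z)+\frac{y\cdot K_I^{-1}y}{2h^2}.$$

Let $f(\tau)=v\cdot\psi(Z(\tau))$, so that $(\operatorname{tr}Z(\tau))'=-2f(\tau)$. Over one full step, the three terms of $L$ change by

$$\int_0^\varepsilon f\,d\tau-h\,u\cdot K_Pu,\qquad\frac\varepsilon2\big(f(\varepsilon)-f(0)\big),\qquad-\varepsilon f(\varepsilon),$$

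each up to $O(\varepsilon^4\nu^2)$. The terms in $f$ add up to the error of the trapezoidal rule. So, for some $\tau_0\in[0,\varepsilon]$,

$$L^+-L=-\frac{\varepsilon^3}{12}f''(\tau_0)-h\,u\cdot K_Pu+O(\varepsilon^4\nu^2).\tag{20}$$

The flow $Z(\tau)$ is linear in $Z$, so (16) gives $f''=\nu^2(p/N)''+O(\varepsilon^2\nu^2)$.

At the reference shape, $p=p'=0$. Differentiating (18) with $w$ held fixed gives there

$$p''=-w\cdot(z'\times n)=\big((w+\tfrac12v)\cdot n\big)(w\cdot z)=-s\Big(\frac1{\sqrt3}+\frac\nu2\Big).$$

At that shape we also have $(p/N)''=p''/N_0$ and $|\psi(U)|^2=3\nu^2/N_0^2$, where $N_0=1+\frac34\nu^2$.

Throughout the step, $(z,w)$ is within $O(\delta+\varepsilon)$ of a reference value. Since $k_Ph=\varepsilon^3/\Lambda_0$, equation (20) yields

$$s(L^+-L)\ge\varepsilon^3\nu^2\Big[\frac{1/\sqrt3+\nu/2}{12N_0}-\frac3{\Lambda_0N_0^2}-O(\delta+\varepsilon)\Big].$$

The first two terms in the bracket sum to at least

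$$\frac3{N_0}\Big(\frac1{36\sqrt3}-\frac1{\Lambda_0}\Big),$$

which is bounded below by a positive constant. For small $\delta$ and $\varepsilon$ we therefore have constants $c_3,c_4>0$ with

$$c_3\varepsilon^3\nu^2\le s(L^+-L)\le c_4\varepsilon^3\nu^2 .\tag{21}$$

**Step 5: Growth of the error.** Put $\mathcal E=2h^2L/\varepsilon^2$. In (17) we have $\mathcal E=v\cdot K_I^{-1}v+O(\varepsilon^4\nu^2)$, so $c_1\nu^2\le\mathcal E\le c_2\nu^2$ for small $\varepsilon$. By (21), the quantity $s(\mathcal E^+/\mathcal E-1)$ lies between two positive multiples of $\varepsilon^7$.

Start at the reference shape, with $Z\in SO(3)$ and $\nu>0$ as small as desired. Choose $s=1$ when $\mathcal E\le2c_2M^2$, and $s=-1$ otherwise.

By induction, $\mathcal E\le4c_2M^2$ at every step. Hence $\nu\le\bar\nu/2$, and the state stays in (17). The energy $\mathcal E$ grows geometrically until it passes $2c_2M^2$, and afterwards it never falls below $c_2M^2$. Thus $\nu\ge M$ and $|\gamma|\ge M/2$ for all large $k$. By (16),

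$$\|\hat R_k-R_k\|\ge\frac{2\sqrt2\,M}{\sqrt{4+M^2}}-\varepsilon^2\bar\nu^2,\qquad|\hat b_k-b|=\frac{\varepsilon\nu}h\ge M(\Lambda_0k_P)^{1/3}h^{-2/3}.$$

Taking $M$ large, and then $h$ small, proves the theorem. Once the initial error is fixed, (19) defines a fixed sequence $\Omega_k=\varepsilon w_k/h$. $\square$

**Comment.** Equation (20) explains the exponent. The bias error acts during the whole sampling interval, but the observer sees only its ends. The resulting quadrature error has order $(hW)^3$, and it competes with a damping of order $k_Ph$.

The instability is slow: in the construction, the error doubles in a time of order $h^{-4/3}$. Also, the motion in Theorem 3 depends on the initial error, whereas the coning motion in Theorem 1 does not.

## 5. Rate limit vs complexity

The limit comes from the constant bias gain, and can be removed at the cost of one matrix-vector product with $J$. The modification is the usual gradient rule of adaptive estimation [8], which multiplies the innovation by the transposed regressor.

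**Proposition 4.** *Replace the bias update in (1) by*

$$\hat b_{k+1}=\hat b_k-hk_I\,J\big(h(\Omega_k^y-\hat b_k)\big)^T\omega .$$

*If $\kappa<1$ and $\beta<\alpha(2-\alpha)$, the resulting observer is stable at rate $W$ if and only if $hW<2\pi$.*

*Proof.* The last equation of (3) becomes $y^+=y-\beta J^Tu$. Let $V=\beta|a|^2+|y|^2$. Since $|a|=|u-Jy|$ and $|J^Tu|\le|u|$,

$$V^+-V\le-\beta(1-\rho^2-\beta)|u|^2-\beta|Jy|^2 .$$

The matrix $J$ is invertible for $|\vartheta|<2\pi$. So the right side is uniformly negative definite in $(a,y)$ when $hW<2\pi$.

For $|\vartheta|=2\pi$, $a=0$ and $y\perp\vartheta$, we have $u=0$. This error is fixed by the linearisation. Appendix A now gives both assertions. $\square$

## Appendix A. Linearisation

Let $x^+=\mathcal F(\vartheta,x)$ be smooth, with $\mathcal F(\vartheta,0)=0$ for all $\vartheta$, and consider inputs with $|\vartheta_k|\le\Theta$.

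Suppose that $|x_k|\le Cq^k|x_0|$ for all such inputs and all small $x_0$. Differentiating at $x_0=0$ gives the same bound for the linearisation.

Conversely, suppose that the linearisation satisfies such a bound. Choose $j$ so that all products of $j$ Jacobians have operator norm at most $1/8$. By uniform continuity, these norms are at most $1/4$ for inputs in a slightly larger closed ball. By compactness, the corresponding $j$-step nonlinear maps have uniformly bounded second derivatives near $0$. They therefore at least halve every sufficiently small state.

This proves uniform local exponential stability for the larger ball of inputs. Both the equivalence and the openness used in Section 2.2 follow.

## Appendix B. Smooth motions with the same samples

Let a held motion have rate at most $W$, and let $W'>W$. We construct a smooth motion with $|\Omega|\le W'$ and the same samples.

On $[kh,(k+1)h]$, let $\tilde\Omega$ equal $\Omega_k$ except in a final fraction $\delta$ of the interval. There let it pass smoothly along the segment to $\Omega_{k+1}$, and be constant near the endpoint. Let $\tilde R$ be the corresponding attitude, starting from $R_k$. Then

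$$R_{k+1}=\exp(x_\times)\,\tilde R((k+1)h)\qquad\text{with}\qquad|x|=O(\delta hW).$$

Choose a smooth function $\chi$ on the interval, equal to $0$ near the left end and $1$ near the right end, with $|\chi'|\le2/h$. The curve $\exp(\chi x_\times)\tilde R$ has angular velocity $\tilde\Omega+\chi'\tilde R^Tx$, whose norm is at most $W(1+O(\delta))$.

These pieces join smoothly and reproduce every $R_k$ and $\Omega_k$. The observer sees only these samples, and the rate thresholds in Theorem 1(2) and Theorem 3 are exceeded strictly. So the instability and the loss of attitude also occur along smooth motions with $|\Omega|\le W$. No bound on $\dot\Omega$ is claimed.

## References

1. T. Ando and M.-H. Shih, Simultaneous contractibility, *SIAM J. Matrix Anal. Appl.* 19 (1998).
2. S. Berkane and A. Tayebi, On the design of attitude observers on the special orthogonal group SO(3), arXiv:1606.06208.
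3. V. D. Blondel, Y. Nesterov and J. Theys, On the accuracy of the ellipsoid norm approximation of the joint spectral radius, *Linear Algebra Appl.* 394 (2005).
4. J. E. Bortz, A new mathematical formulation for strapdown inertial navigation, *IEEE Trans. Aerosp. Electron. Syst.* 7 (1971).
5. D. E. Chang, Design of globally exponentially convergent continuous observers for velocity bias and state for systems on real matrix groups, arXiv:1909.10179.
6. D. E. Chang, F. Jiménez and M. Perlmutter, Feedback integrators, *J. Nonlinear Sci.* 26 (2016), arXiv:1606.05005.
7. D. E. Chang and T. Lee, A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body, arXiv:1805.04863.
8. G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.
9. R. L. Farrenkopf, Analytic steady-state accuracy solutions for two common spacecraft attitude estimators, *J. Guidance and Control* 1 (1978).
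10. M. Izadi, S. P. Viswanathan, A. K. Sanyal, C. Silvestre and P. Oliveira, The variational attitude estimator in the presence of bias in angular velocity measurements, arXiv:1603.04519.
11. A. Khosravian, T.-J. Chin, I. Reid and R. Mahony, A discrete-time attitude observer on SO(3) for vision and GPS fusion, arXiv:1704.00888.
12. R. Mahony, T. Hamel and J.-M. Pflimlin, Nonlinear complementary filters on the special orthogonal group, *IEEE Trans. Automat. Control* 53 (2008), 1203–1218.
13. F. L. Markley and R. G. Reynolds, Analytic steady-state accuracy of a spacecraft attitude estimator, *J. Guidance, Control, and Dynamics* 23 (2000).
14. P. Martin and I. Sarras, A global observer for attitude and gyro biases from vector measurements, arXiv:1604.03714.
15. B. D. Riedle and P. V. Kokotović, A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics, *IEEE Trans. Automat. Control* 30 (1985).
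16. S. Shanbhag and R. Banavar, Design of a discrete time observer for the continuous time rotation kinematics on SO(3), arXiv:1907.09804.
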